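\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tH}{\widetilde H}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
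\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On Marchenko--Pastur and BBP Theorems for\\ Products of Gaussian Rank-One Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x_1,\ldots,x_n$ be i.i.d.\ centered Gaussian vectors in $\R^d$, where $d/n\to\gamma\in(0,\infty)$ and the eigenvalues of the covariance are bounded above and away from zero and have a limiting distribution. The spectrum of the average of the $x_ix_i^T$ is classical in this regime. A pass of Oja's algorithm applies instead the non-normal product
\[
Z=\Big(I+\frac{\tau x_nx_n^T}{n}\Big)\cdots\Big(I+\frac{\tau x_1x_1^T}{n}\Big),
\]
which is too far from its mean for concentration inequalities to locate its eigenvalues. For every fixed real $\tau\ne0$, we prove that the eigenvalue distribution of $Z$ has a deterministic limit in the plane, governed by an analogue of the Marchenko--Pastur equation. For identity covariance and $\gamma\tau\geq-1$, we find the support in closed form, rule out outliers, and obtain the limiting spectral radius. For one positive spike and $\tau>0$, we establish a Baik--Ben Arous--P\'ech\'e (BBP) transition, computing the threshold, the top eigenvalue and, off the threshold, the overlap of the top eigenvector with the spike. Above the threshold, this is the limiting accuracy of Oja's algorithm run cyclically with a constant step. The proofs use a martingale built from the resolvent of the partial products and a reduction to circulant matrices.
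\end{abstract}

\section{Setup}

Let $x_1,\ldots,x_n\in\R^d$ be independent samples from $N(0,\Sigma)$. We assume throughout that $d/n\to\gamma\in(0,\infty)$, that the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$, and that their empirical distribution converges to a measure $\nu$.

Three classical results describe the sum $\frac1n\sum x_ix_i^T$. Its eigenvalue distribution converges to a limit determined by the Marchenko--Pastur equation \cite{MP67}. If $\Sigma=I$, its norm tends to $(1+\sqrt\gamma)^2$ \cite{Gem80}. If $\Sigma=I+\theta vv^T$ with $\|v\|=1$ and $\theta>0$, its top eigenvalue leaves the bulk exactly when $\gamma/\theta^2<1$, and the top eigenvector $\hat v$ then satisfies \cite{BBP05,Pau07}
\begin{equation}\label{eq:paul}
|v^T\hat v|^2\longrightarrow\frac{1-\gamma/\theta^2}{1+\gamma/\theta}.
\end{equation}
Iterative algorithms do not form this sum. For a fixed real $\tau\neq0$ and $X_i=\tau x_ix_i^T$, one pass of Oja's algorithm ($\tau>0$), or of stochastic gradient descent on noiseless least squares ($\tau<0$), acts through
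\[
Z=\Big(I+\frac{X_n}{n}\Big)\cdots\Big(I+\frac{X_1}{n}\Big).
\]
Cycling through the data is power iteration on $Z$, so the outcome is decided by the eigenvalues and eigenvectors of $Z$. Following Henriksen and Ward \cite{HW19}, Kathuria, Mukherjee and Srivastava proved the following inequality. Huang, Niles-Weed, Tropp and Ward independently obtained a refinement of it.

\begin{theorem}[\cite{KMS20,HNTW20}]
Let $X_1,\ldots,X_n$ be any i.i.d.\ $d\times d$ matrices with mean $\mu$ and $\|X_i\|\leq L$. With probability at least $1-\delta$,
\[
\|Z-(I+\mu/n)^n\|\leq O(Le^L)\sqrt{\log(2d/\delta)/n}.
\]
\end{theorem}

Thus $Z\approx e^{\mu}$ when samples are plentiful. In our regime $\|X_i\|$ is of order $n$ and $Z-e^\mu$ is of order one. Since $Z$ is not normal, even its singular values would not determine its eigenvalues. We prove counterparts for $Z$ of all three classical results.

We first write down the equation that replaces the Marchenko--Pastur equation. Identify $\C$ with $\C\times\{0\}$ inside $\C\times\R=\R^3$, and let $q^\vee=q/|q|^2$ denote inversion in $\R^3$. For $z\ne0$, let $\lambda_k=\operatorname{Log}z+2\pi ik$ be the logarithms of $z$. Sums over $k\in\mathbb Z$ are symmetric limits. Put $\kappa=\frac1\tau+\frac\gamma2\int\sigma\,d\nu(\sigma)$. For $\eps\geq0$, consider the equation
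\begin{equation}\label{eq:dyson}
q^\vee=(\kappa,\eps)+\gamma\int\sum_k\sigma\,(\sigma q-\lambda_k)^\vee\,d\nu(\sigma)
\end{equation}
in the unknown $q=(\beta,y)\neq0$. Call a solution \emph{stable} if $\sigma q\ne\lambda_k$ for all $k$ and all $\sigma\in\supp\nu$, and
\[
\Gamma:=\gamma|q|^2\int\sum_k\frac{\sigma^2}{|\sigma q-\lambda_k|^2}\,d\nu(\sigma)<1 .
\]

\begin{lemma}\label{lem:unique}
Equation \eqref{eq:dyson} has at most one stable solution, and its linearization there is invertible. If $\eps>0$, every solution with $y>0$ is stable.
\end{lemma}
\begin{proof}
Inversion satisfies $|q^\vee-q'^\vee|=|q-q'|/(|q||q'|)$. Subtracting the equations for two solutions and applying Cauchy--Schwarz gives $|q-q'|\leq\sqrt{\Gamma\Gamma'}\,|q-q'|$. Likewise, the derivative of the left side of \eqref{eq:dyson} is $|q|^{-2}$ times an isometry, and that of the right side has norm at most $\Gamma|q|^{-2}$. Finally, the last coordinate of \eqref{eq:dyson} reads $y(1-\Gamma)=\eps|q|^2$.
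\end{proof}

Limits of random quantities are in probability, and \emph{with high probability} means with probability tending to one. Here is our first result.

\begin{theorem}\label{thm:law}
For $z\notin\{0,1\}$ and $\eps>0$, equation \eqref{eq:dyson} has a unique solution $q_\eps=(\beta_\eps,y_\eps)$ with $y_\eps>0$. The empirical eigenvalue distribution of $Z$ converges weakly to a compactly supported probability measure $\fm$ on $\C$. For almost every $z$, the potential $\int\log|z-z'|\,d\fm(z')$ equals
\[
\cU(z)=\log|z-1|+\frac{\log|\tau|}{\gamma}+\frac1\gamma\int_0^\infty\Big(\frac1{1+\eps}-y_\eps\Big)d\eps .
\]
\end{theorem}

Individual eigenvalues are governed by the case $\eps=y=0$. The identities
\[
\sum_k\frac1{\ell+2\pi ik}=\frac1{e^\ell-1}+\frac12,\qquad
\sum_k\frac1{|\ell+2\pi ik|^2}=\frac1{|e^\ell-1|^2}\int_0^1|e^\ell|^{2t}dt
\]
turn \eqref{eq:dyson} and $\Gamma$ into
\begin{equation}\label{eq:mp}
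\frac1\beta=\frac1\tau-\gamma\int\frac{\sigma\,d\nu(\sigma)}{ze^{-\beta\sigma}-1},\qquad
\Gamma=\gamma|\beta|^2\int\frac{\sigma^2\int_0^1|ze^{-\beta\sigma}|^{2t}dt}{|ze^{-\beta\sigma}-1|^2}\,d\nu(\sigma).
\end{equation}
Let $\cD$ be the set of $z\neq0$ for which \eqref{eq:mp} has a stable solution $\beta(z)\in\C$. By Lemma \ref{lem:unique}, $\cD$ is open and $\beta$ is holomorphic on it. Every sufficiently large $z$ lies in $\cD$, with $\beta(z)\to\tau$ and $\Gamma=O(1/\log|z|)$ as $z\to\infty$. The next theorem says that on $\cD$, the matrix $e^\mu=e^{\tau\Sigma}$ should be replaced by $e^{\beta(z)\Sigma}$.

\begin{theorem}\label{thm:outliers}
Suppose that $\Sigma$ has $r\geq0$ fixed eigenvalues $\sigma_1,\ldots,\sigma_r$, and that the distances from its other eigenvalues to $\supp\nu$ tend to zero uniformly. Let $g(z)=\prod_{j\leq r}(z-e^{\sigma_j\beta(z)})$. Any fixed compact subset of $\cD$ without zeros of $g$ contains no eigenvalue of $Z$ with high probability. In any fixed closed disc in $\cD$ with no zero of $g$ on its boundary, the number of eigenvalues equals the number of zeros of $g$ with high probability, counting multiplicities.
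\end{theorem}

When $\nu=\delta_1$, equation \eqref{eq:mp} can be solved in terms of $w=ze^{-\beta}$. Set $b=1+\gamma\tau$ and
\[
\beta_w=\tau\,\frac{w-1}{w-b},\qquad \Phi(w)=we^{\beta_w},\qquad
\Gamma(w)=\frac{\gamma\tau^2}{|w-b|^2}\int_0^1|w|^{2t}dt,\qquad \Omega=\{w:\Gamma(w)<1\},
\]
with $\Gamma(b)=\infty$. Then $\cD=\Phi(\Omega\setminus\{0,1\})$. If $b\geq0$, then $\Gamma$ has negative derivative on $(b,\infty)$ and falls from $\infty$ to $0$ there. Let $w_+>b$ be the root of $\Gamma(w_+)=1$, and put $\rho=\Phi(w_+)$.

\begin{theorem}\label{thm:white}
Let $\Sigma=I$ and $\gamma\tau\geq-1$. Then
\[
\supp\fm=\C\setminus\Phi(\Omega\setminus\{1\}),
\]
and the spectrum of $Z$ converges to this set in Hausdorff distance. If $\tau>0$ or $\gamma\leq1$, the spectral radius of $Z$ converges to $\rho$. Otherwise it converges to $1$.
\end{theorem}

For example, take $\gamma<1$ and $\tau=-1/\gamma$. This is cyclic gradient descent on a consistent Gaussian linear system with step asymptotic to $1/d$, the step of Kaczmarz's method. Its asymptotic contraction factor per sweep tends to
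\[
\rho=e^{-(1-s)^2/2\gamma},\qquad\text{where $s\in(0,1)$ solves } 1-s^2=\gamma\log(1/s^2).
\]
Our last result is the phase transition.

\begin{theorem}\label{thm:bbp}
Let $\Sigma=I+\theta vv^T$ with $\|v\|=1$ and fixed $\theta,\tau>0$. Let $\ell$ be the unique positive root of
\[
\frac\theta\ell+\frac\gamma{e^\ell-1}=\frac1\tau,\qquad\text{and put}\qquad
\Gamma_*=\frac\gamma{\theta^2}\cdot\frac\ell2\coth\frac\ell2 .
\]
Let $\hat z$ be an eigenvalue of $Z$ of largest modulus, with unit right eigenvector $\hat v$.
\begin{enumerate}
\item[(i)] If $\Gamma_*<1$, then with high probability $\hat z$ is real, simple and the only eigenvalue of its modulus, and
\[
\hat z\to e^{\ell(1+\theta)/\theta}>\rho,\qquad |v^T\hat v|^2\to\frac{1-\Gamma_*}{1+\theta\Gamma_*}.
\]
If $v_0$ is an independent uniform unit vector and $p\geq C(\gamma,\tau,\theta)\log n$, then $Z^pv_0/\|Z^pv_0\|$, the output of $p$ passes of Oja's algorithm, has the same limiting overlap.
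\item[(ii)] If $\Gamma_*\geq1$, then $\hat z\to\rho$. If $\Gamma_*>1$, then also $v^T\hat v\to0$.
\end{enumerate}
\end{theorem}

Comparison with \eqref{eq:paul} shows what it costs to use the product in place of the sum. The threshold and the overlap are those of ordinary PCA with the sample size divided by $\frac\ell2\coth\frac\ell2$. This factor increases from $1$ to $\infty$ with $\tau$, so every $\theta>\sqrt\gamma$ has a critical step size. Another difference from sums is that one spike can create arbitrarily many non-real outliers (Remark \ref{rem:many}). For general $\nu$ we do not prove that $\cD$ fills the complement of $\supp\fm$, and we do not treat non-Gaussian samples.

\begin{remark}[Related Work]
Marchenko and Pastur \cite{MP67} also studied products of \emph{unitary} rank-one updates, whose eigenvalues stay on the circle. The closest non-normal results concern Brownian motion on $GL(d,\C)$. Biane \cite{Bia97} found the relevant domains, Driver, Hall and Kemp \cite{DHK22} and Hall and Ho \cite{HH23} computed the Brown measures of the free limits, and Brailovskaya, Cook, Kemp and Parraud \cite{BCKP25} proved convergence of the eigenvalue distribution. Our $\Gamma(w)$ and $\Phi(w)$ parallel the lifetime function and conformal map of those papers. Their increments are infinitesimal and unitarily invariant, whereas ours have norm of order one and a general covariance. For a single pass of Oja's algorithm, Dey \cite{Dey26} found a transition at $n\asymp d\log d$. Theorem \ref{thm:bbp} describes what reusing the data achieves at $n\asymp d$.

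We borrow several ideas: Girko's Hermitization \cite{Gir84}, following a resolvent along characteristics \cite{SW19,DHK22}, the triangular representation of a product of rank-one updates \cite{SV89}, and regularizing a determinant with a little randomness \cite{Sni02,GWZ14,BCKP25}.
\end{remark}

\section{Outliers via a Resolvent Martingale}\label{sec:mart}

Write $u_k=x_k/\sqrt n$, $Y(u)=I+\tau uu^T$, $Y_k=Y(u_k)$ and $Z_k=Y_k\cdots Y_1$. Let $\av A=\frac1n\tr A$, and let $\|A\|_1$ be the trace norm. Constants $c,C$ do not depend on $n$. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$. Since $\E Y_k^2\preceq(1+C/n)I$, we have $\E\|Y_j\cdots Y_i\|_F^2\leq Cn$. So with high probability
\begin{equation}\label{eq:apriori}
\|Y_j\cdots Y_i\|\leq n^2\qquad\text{for all }i\leq j .
\end{equation}
Theorem \ref{thm:outliers} will follow from the argument principle and the next statement.

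\begin{proposition}\label{prop:wind}
Let $\cC\subset\cD$ be compact, and suppose that $\|(z-e^{\beta(z)\Sigma})^{-1}\|\leq C$ on $\cC$ for all large $n$. With high probability there is a continuous $\varphi:\cC\to\C$ such that, for all $z\in\cC$,
\[
\|(z-Z)^{-1}\|\leq n,\qquad \det(z-Z)=\det\big(z-e^{\beta(z)\Sigma}\big)\,\beta(z)^{-n}e^{\varphi(z)}.
\]
\end{proposition}

The root $\beta(z)$ of \eqref{eq:mp} is simple. By Rouch\'e's theorem, the equation
\begin{equation}\label{eq:mpn}
\frac1\beta=\frac1\tau-\av{\Sigma(ze^{-\beta\Sigma}-I)^{-1}}
\end{equation}
has a holomorphic solution $\beta_n(z)$ which converges to $\beta(z)$ uniformly near $\cC$. Fix $z\in\cC$ and write $\beta=\beta_n(z)$. All estimates will be uniform in $z$. Define
\[
J=e^{\beta\Sigma/n},\qquad B_k=J^{-k}Z_k,\qquad W=zJ^{-n},\qquad H_k=B_k(W-B_k)^{-1},\qquad \tH_k=H_k-H_0 .
\]
Then $H_0=(W-I)^{-1}$ is bounded, and
\begin{equation}\label{eq:GH}
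z(z-Z)^{-1}=e^{\beta\Sigma}(I+H_n)e^{-\beta\Sigma}.
\end{equation}
With $\tau$ in place of $\beta$, the sequence $B_k$ would be essentially the Doob martingale of \cite{KMS20}. The choice \eqref{eq:mpn} makes the \emph{resolvent} $H_k$ nearly a martingale instead.

\paragraph{The increments.}
Write $H=H_k$, $u=u_{k+1}$ and $t=k/n$. Then $B_{k+1}=(I+E)B_k$, where $E=E_0+\tau J^{-k-1}uu^TJ^k$ and $E_0=J^{-1}-I$. Hence $W-B_{k+1}=(I-EH)(W-B_k)$, and
\[
H_{k+1}-H_k=(I+H)\,\Xi\,H,\qquad \Xi=(I-EH)^{-1}E .
\]
Put $R=(I-E_0H)^{-1}$, $u^-=RJ^{-k-1}u$ and $(u^+)^T=u^TJ^k(I-HE_0)^{-1}$. With $\chi=\tau u^TJ^kHu^-$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:step}
\Xi=RE_0+\frac{\tau}{1-\chi}\,u^-(u^+)^T,\qquad
\frac{\det(W-B_{k+1})}{\det(W-B_k)}=(1-\chi)\det(I-E_0H).
\end{equation}

Let $\delta=1/100$ and $e_k=\av{\Sigma\tH_k}$, and let $C_*$ be a constant to be chosen. We freeze the process at the first $k$ for which one of the bounds
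\begin{equation}\label{eq:stop}
\|H_k\|\leq n^\delta,\qquad \av{H_k^*H_k}\leq C_*,\qquad |e_k|\leq n^{-1/4}
\end{equation}
fails. Let $\E_k$ denote expectation given the first $k$ samples. Under \eqref{eq:stop}, both $R$ and $(I-HE_0)^{-1}$ equal $I+O(n^{\delta-1})$, and $\E_k\chi=\tau\av{\Sigma H}+O(n^{2\delta-1})$. By concentration of Gaussian quadratic forms, the bounds $\|u\|\leq C$ and $|\chi-\tau\av{\Sigma H}|\leq n^{-1/3}$ hold with conditional probability at least $1-e^{-n^c}$. If either fails, we set $\Xi=0$ and freeze the process as well. Otherwise $\|\Xi\|_1\leq C$, and \eqref{eq:mpn} gives
\begin{equation}\label{eq:chi}
\frac\tau{1-\chi}=\beta+O(|e_k|+n^{-1/3}).
\end{equation}

Set $P_t=\Sigma e^{2t(\re\beta)\Sigma}$ and $Q_t=\Sigma e^{-2t(\re\beta)\Sigma}$. Before freezing, for matrices $F_i$ determined by the first $k$ samples and for $\Xi_i\in\{\Xi,\Xi^*\}$, we claim that
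\begin{align}
\|\E_k\Xi\|&\leq C(|e_k|+n^{-1/3})/n,\label{eq:a}\\
\E_k\tr(F_1\Xi F_2\Xi^*)&=|\beta|^2\av{F_1Q_t}\av{F_2P_t}
+O\big(n^{-5/4}\min\{\|F_1\|\|F_2\|_1,\ \|F_1\|_1\|F_2\|\}\big),\label{eq:b}\\
\E_k|\tr(F_1\Xi_1\cdots F_j\Xi_j)|&\leq C_j\prod_{i\leq j}\big(\|F_i\|_1/n\big).\label{eq:c}
\end{align}
We use the facts that $u^TFu$ has $L^p$ norm at most $C_p\|F\|_1/n$ and standard deviation at most $C\|F\|/\sqrt n$. For \eqref{eq:a}, the matrices $RE_0$ and $\beta\,\E_ku^-(u^+)^T$ equal $-\beta\Sigma/n$ and $\beta\Sigma/n$ up to $O(n^{\delta-2})$, and the error from \eqref{eq:chi} is bounded by testing against two unit vectors. For \eqref{eq:b}, the rank-one part of $\Xi$ contributes $|\beta|^2+O(n^{-1/4})$ times the product of $(u^-)^*F_1u^-$ and $(u^+)^TF_2\overline{u^+}$, and we replace either of these forms by its mean. The terms containing $RE_0$ are within the stated error. For \eqref{eq:c}, represent each occurrence of $RE_0$ as the mean of $(nRE_0)ff^T$ with an independent $f\sim N(0,I/n)$. The trace becomes a sum of products of $j$ quadratic forms, and H\"older's inequality applies.

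We now show that with overwhelming probability none of the bounds in \eqref{eq:stop} ever fails. The estimates below refer to the frozen process.

\paragraph{Linear statistics.}
Let $F$ be deterministic and bounded. The increments of $\av{F\tH_k}$ are $O(n^{2\delta-1})$. By \eqref{eq:a} and $\av{H^*H}\leq C_*$, their conditional means are $O((|e_k|+n^{-1/3})/n)$. Azuma's inequality bounds the martingale part by $n^{-1/3}$. Applying Gronwall's inequality with $F=\Sigma$ and then returning to general $F$, we get, with overwhelming probability,
\begin{equation}\label{eq:lin}
\max_k|\av{F\tH_k}|\leq Cn^{-1/3}.
\end{equation}
In particular, the third bound in \eqref{eq:stop} does not fail.

\paragraph{The quadratic variation.}
This is where the condition $\Gamma<1$ enters. For $s,s'\in[0,1]$, define
\[
V_k(s,s')=\av{P_s\tH_kQ_{s'}\tH_k^*},\qquad
a(s,s')=\begin{cases}\av{P_sQ_{s'}|I+H_0|^2}&s>s',\\ \av{P_sQ_{s'}|H_0|^2}&s\leq s'.\end{cases}
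\]
The increments of $V_k$ are $O(n^{4\delta-1})$. For multiples $s,s'$ of $1/n$ greater than $t=k/n$, equations \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:lin} give, before freezing,
\begin{equation}\label{eq:ric}
n\,\E_k[V_{k+1}-V_k](s,s')=|\beta|^2\,(a+V_k)(s,t)\,(a+V_k)(t,s')+O(n^{-1/5}).
\end{equation}
The corresponding differential equation, on the range $t\leq s,s'$, is solved by
\[
\cV_t(s,s')=\sum_{j\geq1}|\beta|^{2j}\int_{[0,t]^j}a(s,t_1)\,a(t_1,t_2)\cdots a(t_j,s')\,dt_1\cdots dt_j ,
\]
since differentiating in $t$ sets one of the $t_i$ equal to $t$. To see that the series converges, take an eigenvalue $\sigma$ of $\Sigma$ and put $w=ze^{-\beta\sigma}$. Its contribution to $a(s,s')|z|^{2(s'-s)}$ is $\frac1n\sigma^2|w-1|^{-2}|w|^{2\{s'-s\}}$ for almost every $s'$, where $\{\cdot\}$ is the fractional part. Therefore
\[
|\beta|^2\int_0^1a(s,s')\,|z|^{2s'}ds'=\Gamma_n|z|^{2s},
\]
where $\Gamma_n$ does not depend on $s$ and converges to the quantity $\Gamma<1$ of \eqref{eq:mp}. The $j$th term of the series is thus at most $C\Gamma_n^j$. So $\cV$ is bounded, and it is Lipschitz on the range $t\leq s,s'$.

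By \eqref{eq:ric} and the inequalities of Azuma and Gronwall, $V_k=\cV_{k/n}+O(n^{-1/5})$ at all grid points of this range, with overwhelming probability. Since $P_1,Q_1\succeq cI$, we have $\av{\tH_k\tH_k^*}\leq CV_k(1,1)$. It follows that $\av{H_k^*H_k}\leq C_1+o(1)$, where $C_1$ does not depend on $C_*$. We choose $C_*=C_1+1$, and then the second bound in \eqref{eq:stop} does not fail.

\paragraph{The norm.}
Let $m_r=\av{(I+|H|)^r}$, and fix an integer $p\geq1$. Expand $\tr(H_{k+1}^*H_{k+1})^p$ in powers of $\Xi$. A term of order $j\geq1$ has the form $\tr(F_1\Xi_1\cdots F_j\Xi_j)$. Here $F_i$ is a product of $r_i\geq2$ matrices from $\{H,H^*,I+H,I+H^*\}$, and $\sum r_i=2p+j$. H\"older's inequality gives $\|F_i\|_1\leq nm_{r_i}$.

For $j=1$, \eqref{eq:a} bounds the conditional mean by $Cn^{-1/4}m_{2p+1}\leq Cm_{2p}$. For $j\geq2$, log-convexity of $r\mapsto m_r$ gives $m_rm_{r'}\leq m_2m_{r+r'-2}$ for $r,r'\geq2$. So \eqref{eq:c} bounds the conditional mean by
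\[
C_j\prod_im_{r_i}\leq C_j\,m_2^{j-1}m_{2p-j+2}\leq C_p\,m_{2p}.
\]
Hence $\E_k\tr|H_{k+1}|^{2p}\leq(1+C_p/n)\tr|H_k|^{2p}+C_p$, and the frozen process ends with $\E\tr|H_n|^{2p}\leq C_pn$. The first bound in \eqref{eq:stop} therefore fails with probability at most $C_pn^{1-2p\delta}$, for every $p$.

\begin{proof}[Proof of Proposition \ref{prop:wind}]
With overwhelming probability the process is never frozen, simultaneously for all $z$ in an $n^{-10}$-net of $\cC$. At these points, $(W-B_k)^{-1}=W^{-1}(I+H_k)$ has norm $O(n^\delta)$. By \eqref{eq:apriori}, the derivative of $W-B_k$ in $z$ is $O(n^2)$. So the estimates $\|H_k\|=O(n^\delta)$ and $1-\chi=(1+o(1))\tau/\beta(z)$ extend to all of $\cC$. The resolvent bound now follows from \eqref{eq:GH}.

Next multiply the determinant identities in \eqref{eq:step}. The functions $\det(I-E_0H_k)$ and $(1-\chi)\beta(z)$ have continuous logarithms on $\cC$, the first because $\|E_0H_k\|<1$ and the second because it is close to $\tau$. This gives the stated formula with $\det(z-e^{\beta_n(z)\Sigma})$. We may replace $\beta_n(z)$ by $\beta(z)$, since this multiplies each of the $d$ factors of that determinant by $1+o(1)$.
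\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:outliers}]
A compact subset of $\cD$ without zeros of $g$ satisfies the hypothesis of Proposition \ref{prop:wind}, which proves the first claim. For the second, apply the proposition to the boundary of the disc. The function $\beta(z)$ has no zeros in the disc. For large $n$, neither does $z-e^{\sigma\beta(z)}$ when $\sigma$ is one of the other $d-r$ eigenvalues. So $\det(z-Z)$ and $g$ have the same winding number.
\end{proof}

A large circle satisfies the hypothesis of Proposition \ref{prop:wind} under our standing assumptions alone, and the winding number on it is $d$. Thus
\begin{equation}\label{eq:bounded}
\text{all eigenvalues of $Z$ lie in a fixed disc with high probability.}
\end{equation}

\section{The Limit Law via Circulant Matrices}\label{sec:law}

Fix $z\notin\{0,1\}$; constants may now depend on $z$. We express $\det(z-Z)$ through an $n\times n$ matrix whose law is invariant under cyclic shifts. We then find its singular value distribution and control the effect of its smallest singular values.

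Let $U$ have columns $u_i$, let $K=U^TU$, and let $N=\tau^{-1}I-K_<$, where $K_<$ is the strictly lower triangular part of $K$. The rows $r_k=\tau u_k^TZ_{k-1}$ satisfy $Z_k=I+\sum_{j\leq k}u_jr_j$, and hence $\tau^{-1}r_k=u_k^T+\sum_{j<k}K_{kj}r_j$. Thus $Z=I+UN^{-1}U^T$, and
\begin{equation}\label{eq:det}
\det(z-Z)=(z-1)^d\tau^n\det\Big(N-\frac K{z-1}\Big).
\end{equation}
Let $\zeta=e^{\lambda_0/n}$, and let $S$ be the cyclic shift with $S_{i,i+1}=1$. Conjugate the last matrix by $\diag(\zeta^i)$, so that its $(i,j)$ entry is multiplied by $\zeta^{j-i}$. The result is
\[
M=\tau^{-1}I-nA\circ K,\qquad A=\frac1{n(z-1)}\sum_{j=0}^{n-1}\zeta^jS^j=\frac1n(\zeta S-I)^{-1},
\]
where $\circ$ is the entrywise product. The circulant $A$ has entries $O(1/n)$ and trace $1/(z-1)$. Its inverse has eigenvalues $\lambda_k^{(n)}=n(e^{\lambda_k/n}-1)$ for $-n/2<k\leq n/2$, and $|\lambda_k^{(n)}|\asymp1+|k|$. In particular $\|A\|\leq C$, $\|A\|_1\leq C\log n$ and $\E\|M\|_F^2\leq Cn$.

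Write $s_1\geq s_2\geq\cdots$ for singular values, and put
\[
\hat y_n(\eps)=\frac1n\sum_j\frac\eps{s_j(M)^2+\eps^2},\qquad \eps_n=n^{-1/15}.
\]

\begin{lemma}\label{lem:dyson}
For every $\eps>0$, the solution $q_\eps$ exists and $\hat y_n(\eps)\to y_\eps$ in $L^1$. Moreover $|q_\eps|\leq\min\{C,1/\eps\}$ and $y_\eps\geq\eps/(\eps^2+C)$. For large $n$, $\E\hat y_n(\eps)\leq C$ for all $\eps\geq\eps_n$.
\end{lemma}

\begin{proof}
For a matrix $F$ and a point $q=(\beta,y)$, write
\[
\widehat F=\begin{pmatrix}0&F\\F^*&0\end{pmatrix},\qquad
[q]=\begin{pmatrix}-iy&\bar\beta\\ \beta&-iy\end{pmatrix},\qquad\text{so that}\quad [q]^{-1}=[q^\vee]^*,\quad \|[q]\|=|q| .
\]
View $\bG=(\widehat M+i\eps)^{-1}$ as an $n\times n$ array of $2\times2$ blocks. By cyclic invariance, $\E\bG_{ii}$ does not depend on $i$. It equals $[q]$ for some $q=(\beta,y)$ with $y=\E\hat y_n(\eps)$. We have $|q|\leq1/\eps$, and Jensen's inequality gives $y\geq\eps/(\eps^2+C)$. In the rest of the proof $\eps$ is bounded above.

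We may take $\Sigma=\diag(\sigma_1,\ldots,\sigma_d)$. Then $M=\tau^{-1}I-\sum_a\sigma_aD_aAD_a$, where $D_a=\diag(\xi_{a1},\ldots,\xi_{an})$ has independent standard Gaussian entries. By the Fourier expansion of $A$, the matrix $nA\circ K$ is a linear combination of unitary conjugates of $K$ with coefficients $1/\lambda_k^{(n)}$. So the gradient in $\xi$ of any entry of $\bG$ has norm at most $C\eps^{-2}\|U\|n^{-1/2}\log n$. The Gaussian Poincar\'e inequality $\|f-\E f\|_{L^p}\leq C_p\|\nabla f\|_{L^p}$ gives
\begin{equation}\label{eq:conc}
\big\|\bG_{ii}-[q]\big\|_{L^p}\leq C_p\,\eps^{-2}n^{-1/2}\log n .
\end{equation}

Let $F_a=D_a\bG D_a$. Integration by parts in $\xi_{ai}$ gives
\[
\E(F_a)_{ij}=\delta_{ij}[q]+\sigma_a\E\big[\bG_{ii}(\widehat AF_a)_{ij}\big]+\sigma_a\E\big[(\bG D_a\widehat A)_{ii}(\bG D_a)_{ij}\big].
\]
The columns of $\widehat A$ have norm $O(n^{-1/2})$, so $\|(\bG D_a\widehat A)_{ii}\|\leq C\eps^{-1}n^{-1/2}\|D_a\|$. Together with \eqref{eq:conc}, this yields
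\[
(\widehat A^{-1}-\sigma_a[q])\,\widehat A\,\E F_a=[q]+\mathcal E_a,\qquad \|\mathcal E_a\|\leq n^{-1/2+o(1)}\eps^{-3},
\]
where $[q]$ acts block diagonally. In the Fourier basis, $\widehat A^{-1}-\sigma_a[q]$ is block diagonal with blocks $[\lambda_k^{(n)}-\sigma_aq]$. Since $c\eps\leq y\leq|q|\leq1/\eps$, its inverse has trace norm at most $C(\eps^{-2}+\log n)$.

Averaging the diagonal blocks of $(\widehat M+i\eps)\bG=I$ gives
\[
[(1/\tau,\eps)]^*\,[q]-I=\frac1n\sum_a\sigma_a\sum_i(\widehat A\,\E F_a)_{ii}.
\]
Substitute the preceding formula and multiply on the right by $[q]^{-1}$. We obtain
\begin{equation}\label{eq:dysonn}
q^\vee=(1/\tau,\eps)+\frac1n\sum_a\sigma_a\sum_k(\sigma_aq-\lambda_k^{(n)})^\vee+O(n^{-1/2+o(1)}\eps^{-6}).
\end{equation}
For $\eps_n\leq\eps\leq1$ and large $n$, the error is at most $\eps$. The last coordinate of \eqref{eq:dysonn}, divided by $y$, then gives
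\[
\frac1{|q|^2}\geq\frac1n\sum_{a,k}\frac{\sigma_a^2}{|\sigma_aq-\lambda_k^{(n)}|^2}\geq\sum_{|k|<n/2}\frac c{(1+|q|+|k|)^2}\geq\frac{c'}{1+|q|}.
\]
Hence $y\leq|q|\leq C$.

Finally, fix $\eps$ and pass to a subsequence along which $q$ converges. Subtracting $(-\lambda_k^{(n)})^\vee$ from the $k$th term of \eqref{eq:dysonn} makes it $O((1+|k|)^{-2})$, so dominated convergence applies. Since $\sum_k1/\lambda_k^{(n)}=\frac1{z-1}=\sum_k1/\lambda_k-\frac12$, the limit of \eqref{eq:dysonn} is \eqref{eq:dyson}. The limit point has $y>0$, so it is unique by Lemma \ref{lem:unique}. Convergence in $L^1$ follows from \eqref{eq:conc}.
\end{proof}

Let $\mathcal I=\int_0^\infty(\frac1{1+\eps}-y_\eps)d\eps$. Lemma \ref{lem:dyson} and $\E\|M\|_F^2\leq Cn$ give $\E|\frac1{1+\eps}-\hat y_n(\eps)|\leq C(1+\eps)^{-2}$ for $\eps\geq\eps_n$. By dominated convergence,
\begin{equation}\label{eq:reg}
\frac1{2n}\sum_j\log\big(s_j(M)^2+\eps_n^2\big)=\log(1+\eps_n)+\int_{\eps_n}^\infty\Big(\frac1{1+\eps}-\hat y_n(\eps)\Big)d\eps\longrightarrow\mathcal I .
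\end{equation}
It remains to remove $\eps_n$. The next lemma shows that $2k$ fresh factors compensate for $k$ small singular values, however small these are.

\begin{lemma}\label{lem:repair}
Let $Z'$ be a fixed matrix with $z-Z'$ invertible, let $H'=Z'(z-Z')^{-1}$, and let $k\leq\min\{d,n/2\}$. With probability $1-O(1/n)$,
\[
|\det(z-Y_{2k}\cdots Y_1Z')|\geq n^{-Ck}\,|\det(z-Z')|\prod_{j\leq k}\big(1+s_j(H')\big),
\]
where the constants do not depend on $Z'$ or $k$.
\end{lemma}

\begin{proof}
Let $f_j,g_j$ be right and left singular vectors of $H'$, and put $T_j=I-\frac12\sum_{i\leq j}f_ig_i^*$. Then
\[
\det(z-T_kZ')=\det(z-Z')\det\big(I-(T_k-I)H'\big)=\det(z-Z')\prod_{j\leq k}\big(1+\tfrac12s_j(H')\big).
\]
Since $\|T_j^{-1}\|\leq2$, the matrix $T_k$ is a product of the $k$ factors $T_jT_{j-1}^{-1}=I+R_j$, where $R_j$ has rank one and norm at most one.

We imitate these factors by symmetric ones. Let $\Lambda(T)$ be the action of $T$ on the exterior algebra of $\C^d$, and let $d\Lambda$ be the associated Lie algebra representation. The map $\Lambda$ is multiplicative, $\det(z-TZ')$ is a linear function of $\Lambda(T)$, and $\Lambda(I+R)=I+d\Lambda(R)$ when $R$ has rank one. Let $\mathcal G$ consist of $0$, the standard basis vectors, and the sums of two of them. For matrix units $E_{ij}$, each $d\Lambda(E_{ij}+E_{ji})$ is a bounded linear combination of the $\Lambda(Y(u))$ with $u\in\mathcal G$. Also $E_{ij}-E_{ji}=[E_{ii},E_{ij}+E_{ji}]$ for $i\neq j$. Hence $\Lambda(I+R_j)$ is a linear combination of the $\Lambda(Y(u)Y(u'))$ with $u,u'\in\mathcal G$, whose coefficients have absolute sum $O(d^2)$. So the polynomial $P(u_1,\ldots,u_{2k})=\det(z-Y(u_{2k})\cdots Y(u_1)Z')$ satisfies
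\[
\max_{\mathcal G^{2k}}|P|\geq n^{-Ck}|\det(z-T_kZ')| .
\]

Start at a maximizer and replace its $2k$ vectors by the Gaussian samples, one at a time. As a function of the vector being replaced, $P$ is a polynomial of degree at most two. Its Hermite expansion and the bound $\Sigma\succeq cI$ show that its $L^2$ norm is at least $n^{-C}$ times its maximum on $\mathcal G$. The Carbery--Wright inequality \cite{CW01} states that $\Pr[|f|\leq t\|f\|_{L^2}]\leq C\sqrt t$ for every nonzero real polynomial $f$ of degree at most two in a Gaussian vector. Apply it to the real or imaginary part of $P$. Each replacement then reduces $|P|$ by a factor of at most $n^C$, except with conditional probability $O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
By \eqref{eq:reg}, $\frac1n\log|\det M|\leq\mathcal I+o(1)$ with high probability. For the reverse bound, put $k=\lceil n^{59/60}\rceil$ and $n'=n-2k$. Form $Z',U',N',M'$ from $u_1,\ldots,u_{n'}$. This is our model with $n'$ samples and covariance $(n'/n)\Sigma$, so Lemma \ref{lem:dyson} and \eqref{eq:reg} hold for $M'$ with the same limits. The matrix $z-Z'$ is almost surely invertible, because its determinant is a nonzero polynomial in the samples.

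By the Woodbury formula, $M'^{-1}$ is a diagonal conjugate, with bounded condition number, of
\[
N'^{-1}+z^{-1}N'^{-1}U'^T(I+H')U'N'^{-1}.
\]
The matrix $N'^{-1}$ is lower triangular, with diagonal $\tau$ and entries $\tau^2u_i^TY_{i-1}\cdots Y_{j+1}u_j$ for $i>j$. So \eqref{eq:apriori} gives $s_j(M'^{-1})\leq n^C(1+s_j(H'))$ for $j\leq k$, with high probability. Apply Lemma \ref{lem:repair} to the last $2k$ factors and use \eqref{eq:det}. This gives
\[
|\det M|\geq n^{-Ck}|\det M'|\prod_{j\leq k}s_j(M'^{-1})=n^{-Ck}\prod_{j\leq n'-k}s_j(M').
\]
The number of singular values of $M'$ below $\eps$ is at most $2n'\eps\,\hat y_{n'}(\eps)$. By Lemma \ref{lem:dyson}, with high probability at most $k$ of them are below $n^{-1/30}$. Also $\|M'\|\leq n$ with high probability. Since $\eps_n=o(n^{-1/30})$ and $k\log n=o(n)$, equation \eqref{eq:reg} for $M'$ gives $\frac1n\log|\det M|\geq\mathcal I-o(1)$.

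By \eqref{eq:det}, we have shown that $\frac1d\log|\det(z-Z)|\to\cU(z)$ for every $z\notin\{0,1\}$. On the event \eqref{eq:bounded}, these functions are bounded in $L^2_{\rm loc}(\C)$. They therefore converge in $L^1_{\rm loc}(\C)$, in probability. Taking Laplacians completes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Theorem \ref{thm:outliers} says where the eigenvalues cannot be. We now show that when $\nu=\delta_1$ and $b\geq0$, they reach every point of $\cK=\C\setminus\Phi(\Omega)$. Note that $\kappa=(1+b)/2\tau\neq0$, that $b\notin\overline\Omega$, and that $1\in\Omega$ exactly when $\gamma>1$.

\begin{lemma}\label{lem:geom}
The map $\Phi$ is injective on $\overline\Omega$. The set $\cK$ is compact and is the closure of the open set $\C\setminus\Phi(\overline\Omega)$. Its only point of largest modulus is $\rho$, and $\log\rho=\kappa\beta_{w_+}^2$.
\end{lemma}

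\begin{proof}
Let $w\notin\{0,1,b\}$, $z=\Phi(w)$ and $\beta=\beta_w$. Then $\frac1\beta=\kappa-\gamma\sum_k\frac1{\lambda_k-\beta}$. The real part of this equation is $\re\beta+\Gamma(w)\log|w|=\kappa|\beta|^2$. Hence
\begin{equation}\label{eq:bdry}
\log|\Phi(w)|=\kappa|\beta_w|^2\qquad\text{if }\Gamma(w)=1,
\end{equation}
and this is trivially true at $w=1$ as well. Suppose that distinct $w,w'\in\overline\Omega\setminus\{0,1\}$ have the same image. Subtracting their equations gives
\[
1=\gamma\sum_k\frac\beta{\lambda_k-\beta}\cdot\frac{\beta'}{\lambda_k-\beta'}\leq\sqrt{\Gamma(w)\Gamma(w')}\leq1 .
\]
Equality in Cauchy--Schwarz forces $\Gamma(w)=1$ and $\lambda_k/\beta'=\overline{\lambda_k/\beta}$ for all $k$. The latter implies $\re\lambda_k=0$, contradicting \eqref{eq:bdry}. As for the two excluded points, $0$ is the only zero of $\Phi$. If $1\in\overline\Omega$ then $\gamma\geq1$, and any other preimage $w$ of $\Phi(1)=1$ has $\Gamma(w)>\gamma$, because the term $\lambda_0=0$ alone contributes $\gamma$. This proves injectivity.

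Since $\Omega$ contains a neighborhood of infinity, where $\Phi(w)\sim e^\tau w$, the map $\Phi$ is a homeomorphism from $\overline\Omega$ onto a closed set, and $\cK$ is compact with boundary $\Phi(\partial\Omega)$. Suppose that $\Phi(\overline\Omega)$ contained a neighborhood of $\Phi(w_0)$ for some $w_0\in\partial\Omega$. By invariance of domain, $w_0$ would be interior to $\overline\Omega$, and hence a local maximum of $\Gamma$. But $\log\Gamma$ is strictly subharmonic off $\{0,b\}$. So $\cK$ is the closure of $\C\setminus\Phi(\overline\Omega)$.

Let $b>0$ and $x=\log|w|^2$. The identity $b|w-1|^2=|w-b|^2+(b-1)(|w|^2-1)-(b-1)^2$ turns \eqref{eq:bdry} into
\[
\log|\Phi(w)|=\frac{1+b}{2b}\Big(\tau+x-(b-1)\frac x{e^x-1}\Big),\qquad w\in\partial\Omega .
\]
The derivative of $x/(e^x-1)$ lies in $(-1,0)$, so the right side increases strictly with $|w|$. Since $|w-b|>\big||w|-b\big|$ off the nonnegative axis, $w_+$ is the only point of $\partial\Omega$ of largest modulus. If $b=0$, then $\partial\Omega$ is the circle $|w|=w_+$, we have $\kappa<0$, and $|\beta_w|=|\tau||1-1/w|$ is smallest on that circle only at $w_+$.
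\end{proof}

\begin{lemma}\label{lem:fill}
$\cK\subset\supp\fm$.
\end{lemma}

\begin{proof}
We compute $\cU$ inside $\cK$ and show that it is nowhere harmonic. Let $z=e^\lambda\neq1$. For $q=(\beta,y)$, put
\[
\phi=\im(\lambda-\beta),\qquad \varrho=\sqrt{(\re(\lambda-\beta))^2+y^2},\qquad D=\cosh\varrho-\cos\phi=2\big|\sinh\tfrac{\varrho+i\phi}2\big|^2 .
\]
The product formula for $\sinh$ gives $\frac12\nabla_q\log D=\sum_k(q-\lambda_k)^\vee$. So \eqref{eq:dyson} says that $q$ is a critical point of
\[
\cF_\eps(q)=\kappa\re\beta+\eps y+\frac\gamma2\log D-\log|q| .
\]
By Lemma \ref{lem:unique}, $q_\eps$ is smooth in $\eps$, and hence $\frac d{d\eps}\cF_\eps(q_\eps)=y_\eps$. As $\eps\to\infty$, the bounds in Lemma \ref{lem:dyson} give $\cF_\eps(q_\eps)=1+\frac\gamma2\log\frac{|z-1|^2}{2|z|}+\log\eps+o(1)$.

Let $q$ be a limit point of $q_\eps$ as $\eps\to0$. Stability gives $\gamma|q|^2\leq|q-\lambda_k|^2$, so $q\neq\lambda_k$ for all $k$, as $\lambda_k\neq0$. The right side of \eqref{eq:dyson} therefore stays bounded, so $q\neq0$. Thus $q$ is a critical point of $\cF_0$ with $\Gamma\leq1$, and
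\begin{equation}\label{eq:UF}
\gamma\,\cU(z)=\cF_0(q)+\frac\gamma2\log(2|z|)+\log|\tau|-1 .
\end{equation}
If $y=0$, then $z=\Phi(w)$ for some $w$ with $\Gamma(w)\leq1$. The set $\{\Gamma=1\}$ is null, so $y>0$ for almost every $z\in\cK$. In that case, write $\omega=|q|^2$. The critical point equations in $y$, $\re\beta$ and $\im\beta$ are equivalent to
\[
\omega=\frac{2\varrho D}{\gamma\sinh\varrho},\qquad \re\lambda=\kappa\omega,\qquad \im\beta=-\frac{\varrho\sin\phi}{\sinh\varrho}.
\]
Expanding $\omega=|\beta|^2+\varrho^2-(\kappa\omega-\re\beta)^2$ determines $\re\beta$, and we find
\[
\lambda=\kappa\omega+i(\phi+\im\beta),\qquad
2\cF_0(q)=1+\kappa^2\omega-\frac{\varrho^2+(\im\beta)^2}\omega+\gamma\log D-\log\omega .
\]
These formulas express $\lambda$ and $\cF_0(q)$ as real analytic functions of $(\varrho,\phi)$, which we now consider on the whole half-plane $\varrho>0$. As $\varrho\to\infty$,
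\[
\lambda\approx\frac{2\kappa}\gamma\varrho+i\phi,\qquad \cF_0\approx c_0+c_1\varrho-\frac12\log\varrho ,
\]
where the errors and their derivatives are exponentially small. So for large $\varrho$, both the Jacobian $\mathcal J$ of $(\varrho,\phi)\mapsto\lambda$ and the Laplacian $\Delta_\lambda\cF_0$ are nonzero. By the chain rule, $\mathcal J^3\Delta_\lambda\cF_0$ extends to a real analytic function on the half-plane. It therefore vanishes on no open set.

Suppose that $\fm$ gave no mass to some open disc in $\cK\setminus\{0,1\}$. Then $\cU$ agrees almost everywhere on the disc with a harmonic function. By \eqref{eq:UF}, $\cF_0$ equals a harmonic function of $\lambda$ on a set of parameters $(\varrho,\phi)$ whose image has positive measure. This set has positive measure itself, so by analyticity the equality holds on an open set. This is a contradiction, and Lemma \ref{lem:geom} completes the proof.
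\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
By injectivity, the set $\cK'=\C\setminus\Phi(\Omega\setminus\{1\})$ equals $\cK$ if $\gamma\leq1$ and $\cK\cup\{1\}$ if $\gamma>1$. In the second case $\fm$ has an atom at $1$, since $Z-I$ has rank at most $n$. So $\cK'\subset\supp\fm$ by Lemma \ref{lem:fill}, and every point of $\cK'$ is approached by eigenvalues.

Conversely, Theorem \ref{thm:outliers} and \eqref{eq:bounded} exclude eigenvalues outside any neighborhood of $\cK'\cup\{0\}$. If $0\notin\cK'$, then $\beta(z)$ extends holomorphically to $0$ with $\beta(0)=\tau/b\ne0$. Proposition \ref{prop:wind} then gives winding number zero on a small circle about $0$, so there are no eigenvalues inside it. This proves the Hausdorff convergence and the equality $\supp\fm=\cK'$. The limit of the spectral radius follows from Lemma \ref{lem:geom}, since $\kappa$ has the sign of $\tau$.
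\end{proof}

\section{The Phase Transition}

Let $\Sigma=I+\theta vv^T$ with $\theta,\tau>0$. Then $\nu=\delta_1$, so $\fm$ is the measure of Section \ref{sec:lower}, and $b,\rho>1$. By Theorem \ref{thm:outliers}, the outliers in $\cD$ correspond to the points $\Phi(w)$ with
\begin{equation}\label{eq:root}
w=e^{\theta\beta_w},\qquad w\in\Omega\setminus\{0,1\}.
\end{equation}
At such a point, $\log|\Phi(w)|=(1+\theta)\re\beta_w=(1+1/\theta)\log|w|$.

Since $\beta_w=\tau+\gamma\tau^2/(w-b)$, the function $\log w-\theta\beta_w$ has positive derivative on $(b,\infty)$. Its only zero there is $w_*=e^\ell$, and substitution in \eqref{eq:mp} gives $\Gamma(w_*)=\Gamma_*$. Hence $\Gamma_*<1$ exactly when $w_*>w_+$. Put $z_*=\Phi(w_*)=e^{\ell(1+\theta)/\theta}$.

\begin{lemma}\label{lem:roots}
If $\Gamma_*<1$, then $z_*>\rho$, and every solution $w\neq w_*$ of \eqref{eq:root} has $|\Phi(w)|<z_*$. If $\Gamma_*\geq1$, every solution has $|\Phi(w)|<\rho$.
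\end{lemma}

\begin{proof}
On $[w_+,\infty)$ the map $\Phi$ is real and injective and tends to $+\infty$, so it is increasing. Thus $z_*>\rho$ when $\Gamma_*<1$. If a solution $w\ne w_*$ had $|w|\geq w_*$, then $|w-b|>w_*-b$. This would give $\re\beta_w<\beta_{w_*}$ and hence $|w|=e^{\theta\re\beta_w}<w_*$, which is absurd.

For the second claim, let $w$ lie in the closed disc with diameter $[b,w_+]$. Then $b\leq|w|\leq w_+$ and $|w-b|^2\leq\frac{w_+-b}{w_++b}(|w|^2-b^2)$. Therefore
\[
\frac{\gamma\tau^2}{\Gamma(w)}\leq\frac{w_+-b}{w_++b}\cdot\frac{|w|^2-b^2}{|w|^2-1}\log|w|^2\leq\frac{\gamma\tau^2}{\Gamma(w_+)},
\]
because the middle expression increases with $|w|$. So $\Omega$ misses this disc, which means that $\re\beta_w<\beta_{w_+}$ on $\Omega$. If $\Gamma_*\geq1$, then $\theta\beta_{w_+}\leq\log w_+$. Every solution then satisfies $\log|\Phi(w)|<(1+\theta)\beta_{w_+}\leq\log\rho$.
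\end{proof}

For the eigenvectors we return to the martingale of Section \ref{sec:mart}. Let $z=\Phi(w)$, where $w$ ranges over a compact subset of $\Omega\cap\{|w|>1\}$ without solutions of \eqref{eq:root}. Put $\beta=\beta_w$, $\Gamma=\Gamma(w)$, $x=\log|w|^2$ and $h=(we^{-\theta\beta}-1)^{-1}$, so that $H_0v=(h+o(1))v$. We follow $v^T\tH_kv$ and the four quantities
\[
a^+=\tfrac1d\|I+H_k\|_F^2,\qquad a^-=\tfrac1d\|H_k\|_F^2,\qquad F=\|\tH_kv\|^2,\qquad F^\dagger=\|\tH_k^*v\|^2 .
\]
For unit vectors $f,f'$ determined by the past, both $f^*\Xi f'$ and $\|\Xi f\|^2+\|\Xi^*f\|^2$ have conditional $L^p$ norm at most $C_p/n$. So all five quantities have increments of $L^p$ norm $O(n^{4\delta-1})$. By Burkholder's inequality, their martingale parts are $o(1)$ with overwhelming probability. Their drifts are given by \eqref{eq:a} and \eqref{eq:b}. We find that $v^T\tH_kv=o(1)$ and, by Gronwall's inequality, that the other four are within $o(1)$ of the solution at $t=k/n$ of
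\begin{align*}
\dot a^+=\dot a^-&=\gamma|\beta|^2a^+a^-,\\
\dot F&=\gamma|\beta|^2a^+\big(F+(1+\theta)|h|^2e^{2t\theta\re\beta}\big),\\
\dot F^\dagger&=\gamma|\beta|^2a^-\big(F^\dagger+(1+\theta)|1+h|^2e^{-2t\theta\re\beta}\big).
\end{align*}
The initial values are $a^+=|w|^2/|w-1|^2$, $a^-=1/|w-1|^2$ and $F=F^\dagger=0$. The net argument in the proof of Proposition \ref{prop:wind} makes the approximation uniform in $w$.

The quantity $\gamma|\beta|^2(a^+-a^-)=\Gamma x$ is constant in $t$. It follows that
\[
\frac{a^+}{a^-}=e^{x(1-\Gamma t)},\qquad \gamma|\beta|^2a^-=\frac{\Gamma x}{e^{x(1-\Gamma t)}-1}.
\]
Integrating the derivatives of $F/a^-$ and $F^\dagger/a^+$ gives
\begin{equation}\label{eq:F}
F(1)=\frac{(1+\theta)|h|^2\,\Gamma x}{e^{x(1-\Gamma)}-1}\int_0^1e^{x(1-\Gamma t)+2t\theta\re\beta}dt,\qquad
F^\dagger(1)\leq\frac{C|1+h|^2}{1-\Gamma},
\end{equation}
where $C$ stays bounded as $w\to w_+$. Write $G(z)=(z-Z)^{-1}$. By \eqref{eq:GH},
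\begin{equation}\label{eq:Gv}
\begin{gathered}
z\,v^TG(z)v\to1+h,\qquad \|zG(z)v\|^2\to|1+h|^2+e^{-2\theta\re\beta}F(1),\\
\|zG(z)^*v\|^2\to|1+h|^2+e^{2\theta\re\beta}F^\dagger(1).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bbp}]
(i) The point $z_*$ is a simple zero of $g$. By Theorem \ref{thm:outliers}, Lemma \ref{lem:roots} and \eqref{eq:bounded}, there is an $r_0\in(\rho,z_*)$, exceeding the moduli of all other zeros, such that with high probability exactly one eigenvalue has modulus at least $r_0$. This eigenvalue $\hat z$ tends to $z_*$, and it is real because $Z$ is real. Let $\Pi$ be its spectral projection.

Fix a small disc about $z_*$. With high probability, the function $(z-\hat z)G(z)v$ is holomorphic on it and, by \eqref{eq:Gv}, bounded by a constant on its boundary. Its value at $\hat z$ is $\Pi v$, a multiple of $\hat v$. Hence $\|(z-\hat z)G(z)v-\Pi v\|\leq C|z-\hat z|$ near $z_*$. Let $n\to\infty$ and then $z\to z_*$. The function $h$ has a simple pole at $z_*$, so $v^T\Pi v$ has a nonzero limit. At the pole $2\theta\re\beta=x$, so \eqref{eq:F} gives
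\[
\frac{e^{-2\theta\re\beta}F(1)}{|1+h|^2}\longrightarrow\frac{(1+\theta)\Gamma_*}{1-\Gamma_*}.
\]
Therefore
\[
|v^T\hat v|^2=\frac{|v^T\Pi v|^2}{\|\Pi v\|^2}\longrightarrow\Big(1+\frac{(1+\theta)\Gamma_*}{1-\Gamma_*}\Big)^{-1}=\frac{1-\Gamma_*}{1+\theta\Gamma_*}.
\]
Cauchy's formula on $|z|=r_0$ and Proposition \ref{prop:wind} give $\|Z^p-\hat z^p\Pi\|\leq nr_0^{p+1}$ for all $p$. Since $\|\Pi\|\geq1$, we have $\|\Pi v_0\|\geq1/n$ with high probability. So $Z^pv_0/\|Z^pv_0\|$ is within $o(1)$ of the line through $\hat v$ once $p\geq C\log n$.

(ii) Eigenvalues approach $\rho$, because $\rho\in\supp\fm$. By Lemmas \ref{lem:geom} and \ref{lem:roots}, every other point of modulus at least $\rho$ lies in $\cD$ and is not a zero of $g$. So Theorem \ref{thm:outliers} and \eqref{eq:bounded} give $\hat z\to\rho$.

Suppose that $\Gamma_*>1$, and take $z=\Phi(w_++s)$ for a small $s>0$. As $s\to0$, $h$ stays bounded, $|z-\rho|\leq Cs$ and $1-\Gamma\geq cs$. Since $v^T\hat v=(z-\hat z)\,v^TG(z)\hat v$, equations \eqref{eq:F} and \eqref{eq:Gv} give
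\[
|v^T\hat v|^2\leq|z-\hat z|^2\,\|G(z)^*v\|^2\leq Cs+o(1)
\]
with high probability. As $s$ is arbitrary, $v^T\hat v\to0$.
\end{proof}

\begin{remark}\label{rem:many}
Fix the products $\tau\theta$ and $\gamma\tau$, and let $\theta$ grow. In the variable $s=\theta\beta_w$, equation \eqref{eq:root} becomes $e^s=1+\gamma\tau s/(s-\tau\theta)$, which does not change with $\theta$. By Rouch\'e's theorem, it has a root near $\log b+2\pi ik$ for every large $k$. The corresponding points $w=e^s$ are distinct and non-real. Each of them eventually lies in $\Omega$, because $\gamma\tau^2\to0$. Since $\Phi$ is injective on $\Omega$ and commutes with conjugation, a single spike can create arbitrarily many non-real outliers.
\end{remark}

\end{document}
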